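\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}

\newcommand{\F}{\mathbb{F}_2}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Ber}{\mathrm{Ber}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\Ent}{\mathrm{Ent}}
\newcommand{\LPN}{\mathsf{LPN}}
\newcommand{\suc}{\mathrm{succ}}
\newcommand{\poly}{\mathrm{poly}}

\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{assumption}[definition]{Assumption}
\theoremstyle{plain}
\newtheorem{theorem}[definition]{Theorem}
\newtheorem{lemma}[definition]{Lemma}
\newtheorem{claim}[definition]{Claim}
\newtheorem{corollary}[definition]{Corollary}
\newtheorem{observation}[definition]{Observation}

\begin{document}

\title{Impossibility of Approximate Universal Optimality for Efficient Consumers, Assuming Exponentially Hard LPN}
\author{Claude}
\date{Autonomous unpublished manuscript}
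\maketitle

\begin{abstract}
A \emph{universally optimal} mechanism publishes one differentially private answer, which every information consumer can remap into an answer as good as that of a mechanism designed for her. Ghosh, Roughgarden, and Sundararajan~[STOC 2009] found such a mechanism for a single count. Brenner and Nissim~[FOCS 2010] ruled one out for histograms and bundles of counts, and asked for an attainable approximate notion.

We show that approximate universal optimality also fails if the remapping must be computed by a small circuit from the release and the consumer's description. We assume that learning parity with noise (LPN), with $n$ samples, dimension $Rn$ and small noise rate $\eta$, is $e^{\Omega(\eta n)}$-hard for circuits. The query is a histogram of $n$ counts, and a consumer knows about $(1-R)n$ random parities of the counts, where $R\le 1/10$. Almost every such consumer has an efficient $20R$-differentially private mechanism that gives her the exact answer with high probability. Yet from any single $\eps$-differentially private release, for any constant $\eps$, a remapping of size $2^{o(n)}$ gives a random consumer the exact answer with probability $2^{-\Omega(n)}$. The mechanism may be non-oblivious and computationally unbounded. With unbounded remapping, randomized response serves these consumers.

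We then characterize what $(\eps,\delta)$-differential privacy allows. If the exponent of Prange's decoding algorithm is optimal at low noise, the best success probability with polynomial-size remapping is $\min\{1,\delta/R\}\pm o(1)$, for every constant $\eps$. It is attained by publishing a sample of the records in the clear.
\end{abstract}

\newpage
\tableofcontents
\newpage

\section{Introduction}

\emph{Differential privacy}~\cite{DMNS06} forces a curator to answer queries with some error, and which errors are least harmful depends on who reads the answer. An \emph{information consumer} has side information about the true answer and a loss function, and together they determine the best private mechanism for her. The curator cannot run a separate mechanism for each consumer, because the privacy losses accumulate.

Ghosh, Roughgarden, and Sundararajan~\cite{GRS09} showed how to avoid this for a count query. The curator publishes the count with geometric noise. Each Bayesian consumer then \emph{remaps} the published value using her own side information, and does as well as with her best mechanism. Gupte and Sundararajan~\cite{GS10} proved the same for risk-averse consumers. These theorems justify a division of labor in which the curator is responsible for privacy and each consumer is responsible for using what she knows.

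Brenner and Nissim~\cite{BN10} proved that such \emph{universally optimal} mechanisms do not exist for sums, histograms, or bundles of counts. Their proof exhibits consumers whose exactly optimal mechanisms are incompatible. It leaves room for a mechanism that spends a larger privacy budget, or gives up some utility, or neglects some consumers. They therefore proposed to look for an approximate notion, which would serve nearly all consumers nearly optimally and would cover histograms and multiple queries.

Once there are many counts, a further requirement appears. The remappings of~\cite{GRS09,GS10} are found by enumerating the possible answers, and a histogram of $n$ counts has exponentially many of these. A release is of no use to a consumer who cannot compute her remapping. Suppose that every consumer in some class has an \emph{efficient} private mechanism that serves her well. Is there one release, perhaps with a much larger privacy budget, from which they can \emph{efficiently} obtain comparable answers?

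\subsection{Our Results and Open Directions}

We answer this question negatively, assuming exponential hardness of learning parity with noise (LPN), or equivalently of decoding random linear codes of constant rate $R$. The query is a histogram of $n$ counts over $n$ records. A \emph{parity consumer} knows that each count is $0$ or $1$, and she knows about $(1-R)n$ random parities of the counts. For $R\le 1/10$, almost every such consumer has a $20R$-differentially private mechanism that runs in expected polynomial time and returns the exact histogram with probability $1-1/\poly(n)$. All these mechanisms come from one algorithm that takes the consumer's description as input. We model remapping in the same way, as one circuit that takes the release and the consumer's description.

\medskip\noindent{\bf Theorem~\ref{thm:pure} {\rm (Informal)}.} \emph{Assume that LPN at rate $R$ and small noise $\eta$ is $e^{\Omega(\eta n)}$-hard. For every constant $\eps$ and every $\eps$-differentially private release, a remapping of size $2^{o(n)}$ gives a random parity consumer the exact answer with probability $2^{-\Omega(n)}$. Her expected $\ell_1$ error is at least $n/(1+e^\eps)-o(1)$.}

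\medskip
The last bound is what randomized response gives a consumer who knows no parities at all. The theorem allows any constant-factor increase in the privacy budget, it applies to non-oblivious mechanisms of unbounded running time, and the failure affects all but an exponentially small fraction of the consumers. The success probability of polynomial-size remappings stays negligible up to $\eps=c\sqrt{\log n/\log\log n}$, for a constant $c>0$. The obstacle is purely computational: with unbounded remapping, randomized response with $\eps=O(\sqrt R)$ serves almost all of these consumers almost perfectly.

We next determine how much is gained by relaxing the privacy definition.

\medskip\noindent{\bf Theorem~\ref{thm:approx} {\rm (Informal)}.} \emph{Under the same assumption, for every constant $\eps$, an $(\eps,\delta)$-differentially private release with polynomial-size remapping gives a random parity consumer the exact answer with probability $O(\delta)+o(1)$. If the exponent of Prange's decoding algorithm is optimal at low noise, the best possible probability is $\min\{1,\delta/R\}\pm o(1)$.}

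\medskip
The optimum does not depend on $\eps$. It is attained with $\eps=0$ by publishing a sample of the raw records. The upper bound also holds when privacy is required only against circuits of size $2^{n^3}$. It thus covers cryptographic releases, such as obfuscated programs, whose privacy holds at that level of security.

The proofs turn a good release and remapping into a decoder for independent noise. Group privacy would do this at a cost of $e^{\eps}$ per error, which is too much to contradict any hardness assumption once $\eps>R$. We show that at a suitably chosen noise rate the cost per error is arbitrarily close to $1$, however large the constant $\eps$ is. The two statements behind this, Lemmas~\ref{lem:noise} and~\ref{lem:iso}, are unconditional facts about distributions on the hypercube.

Several questions remain. A budget of $\eps=\ln n$ suffices for constant success probability, so our lower bound on $\eps$ is off by a roughly quadratic amount. We do not know whether polynomial hardness of LPN is enough, or whether the results hold when privacy is required only against polynomial-time adversaries. Finally, our results concern queries with many counts and consumers with structured side information. They do not exclude efficient approximate universality for a fixed number of counts, or for narrower classes of priors.

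\subsection{Related Work}

The closest works are~\cite{GRS09,GS10,BN10}, discussed above. Fernandes, McIver, Palamidessi, and Ding~\cite{FMPD22} study universal optimality under metric differential privacy, and~\cite{Rel26} bounds the utility lost when one locally private release must serve decision-makers with unknown utilities. The limitations found in these papers are information-theoretic.

Dwork et al.~\cite{DNRRV09} and Ullman and Vadhan~\cite{UV11} prove cryptographic lower bounds on the running time of the \emph{curator}. Chen, Ding, Majid, and McKelvie~\cite{CDMM26} give low-degree evidence of computational gaps in private Bayesian estimation with a known prior. In our setting the curator is unbounded, and the problem is easy if the prior is known. Kamath, Kumar, and Manurangsi~\cite{KKM26} prove lower bounds for private encodings of solutions to optimization problems that must be decoded efficiently. Their argument uses group privacy, which does not suffice here.

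McGregor et al.~\cite{MMPRTV10} observed that a uniform database, conditioned on the output of a private mechanism, is a strong form of Santha--Vazirani source~\cite{SV86}. This leads us to decoding under dependent noise. Arora and Ge~\cite{AG11} showed that some dependencies make LPN easy. Golowich, Moitra, and Rohatgi~\cite{GMR24} showed that it stays hard when the noise comes in small independent batches, each a Santha--Vazirani source with bias exponentially small in the batch size. We must handle constant bias and dependence among all $n$ coordinates, and we use a stronger hardness assumption.

We borrow several tools. The tailored mechanisms combine the private parity learner of Kasiviswanathan et al.~\cite{KLNRS08} with random stopping, as used by Liu and Talwar~\cite{LT19}. The idea that a measure becomes close to a product measure after conditioning on a well-chosen amount of information appears in~\cite{Mon08,RT12,Eld20}. We need versions in which the error is small compared with the number of flipped bits, and in which some coordinates may be determined by the others. The step from exact recovery to $\ell_1$ error follows the search-to-decision reductions of~\cite{IN96,AIK09}.

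\section{Preliminaries}

We identify $\{0,1\}^n$ with $\F^n$, and write $x^{(i)}$ for $x$ with bit $i$ flipped. The law of $n$ independent bits of mean $\eta$ is $\Ber(\eta)^n$, and $*$ denotes convolution over $\F^n$. Shannon entropy $\Ent$, relative entropy $\KL$, mutual information $I$, and the binary entropy function $h$ are in nats. We use that a Hamming ball of radius $pn\le n/2$ has at most $e^{h(p)n}$ points, and that $h(p)\le p\ln(e/p)\le2\sqrt p$. By data processing, for distributions $P,Q$ and an event $\mathcal E$,
\begin{equation}\label{eq:dpi}
P(\mathcal E)\,\ln\frac1{Q(\mathcal E)}\le \KL(P\|Q)+\ln 2 .
\end{equation}

\subsection{Differential Privacy}

A database consists of $n$ records, and two databases are \emph{neighbors} if they differ in one record. Mechanisms output finite bit strings.

\begin{definition}[Differential Privacy~\cite{DMNS06,DKMMN06}]
A mechanism $U$ is \emph{$(\eps,\delta)$-differentially private} if $\Pr[U(D)\in O]\le e^\eps\Pr[U(D')\in O]+\delta$ for all neighbors $D,D'$ and all sets $O$ of outputs. When $\delta=0$ we call it \emph{$\eps$-differentially private}.
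\end{definition}

The privacy parameter $\alpha$ of~\cite{GRS09,BN10} is $e^{-\eps}$. A mechanism is \emph{oblivious} for a query $f$ if its output distribution depends only on $f(D)$. Our lower bounds do not assume obliviousness.

\subsection{The Query and the Consumers}

Records take values in $\{0,1,\dots,n\}$. The query $f(D)\in\mathbb Z^n$ lists, for $i=1,\dots,n$, the number of records equal to $i$. It is a bundle of $n$ count queries. It is also a histogram, since the number of zero records is determined by the other counts. For $x\in\{0,1\}^n$, let $D_x$ be the database whose $i$th record is $i$ if $x_i=1$ and $0$ otherwise. Then $f(D_x)=x$, and $D_x$ and $D_{x^{(i)}}$ are neighbors.

Fix a rational $R\in(0,1)$ and let $m=n-\lfloor Rn\rfloor$.

\begin{definition}[Parity Consumer]
A \emph{parity consumer} is a pair $(H,s)\in\F^{m\times n}\times\F^m$ for which $S_{H,s}=\{x\in\F^n:Hx=s\}$ is nonempty. She knows that the database is $D_x$ for some $x\in S_{H,s}$. A \emph{random} parity consumer is $(H,HX)$, where $H$ and $X\in\F^n$ are independent and uniform. Fractions of consumers are measured under this distribution.
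\end{definition}

We consider the loss functions $\ell_{bin}(x,r)=\mathbf 1[r\ne x]$ and $\ell_1(x,r)=\|r-x\|_1$, for answers $r\in\mathbb Z^n$. A Bayesian consumer~\cite{GRS09} averages her expected loss over a uniform $x\in S_{H,s}$. A risk-averse consumer~\cite{GS10} takes the maximum over $x\in S_{H,s}$. Given $(H,HX)$, the vector $X$ is uniform on $S_{H,HX}$. So a lower bound on the expected loss over $(H,X)$ bounds the loss of a random consumer in both models.

\subsection{Efficient Remapping}

\begin{definition}[Remapping]
A \emph{remapping} for $U$ is a possibly randomized Boolean circuit $T$ that takes an output $z$ of $U$ and a consumer $(H,s)$, and returns an answer in $\mathbb Z^n$. With $H,X$ uniform and $Z=U(D_X)$, let
\[
\suc(U,T)=\Pr[T(Z,H,HX)=X].
\]
\end{definition}

The mechanism $U$ does not see the consumer, so $Z$ is independent of $H$ given $X$.

\subsection{The Hardness Assumption}

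We state LPN in its syndrome form. Let $0<\rho<R$.

\begin{assumption}[$\LPN(R,\rho)$]
There is a constant $\eta^*\in(0,1/4]$ such that for all sufficiently large $n$, all $\eta\in[n^{-1/2},\eta^*]$, and all circuits $\mathcal C$,
\[
\Pr_{H,\;\mathbf e\sim\Ber(\eta)^n}\big[\mathcal C(H,H\mathbf e)=\mathbf e\big]\le \mathrm{size}(\mathcal C)\cdot e^{-\rho\eta n}.
\]
\end{assumption}

Prange's algorithm~\cite{Pra62} guesses about $Rn$ error-free positions and solves a linear system. Each attempt succeeds with probability about $(1-\eta)^{Rn}$. Its known refinements have the same exponent when the number of errors is $o(n)$~\cite{CS16}; see also~\cite{EKM17}. Our impossibility results need $\LPN(R,\rho)$ only for \emph{some} $\rho>0$. We say that \emph{Prange's exponent is optimal} if it holds for \emph{every} $\rho<R$. This stronger form is used only to obtain the exact constant in Theorem~\ref{thm:approx}. Below, constants may depend on $R$, $\rho$ and the constants in the assumption.

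\section{Impossibility of Efficient Remapping for Histograms and Bundles of Count Queries}
\label{sec:pure}

\begin{theorem}\label{thm:pure}
Assume $\LPN(R,\rho)$. There are constants $C$ and $n_1$ with the following property. Let $n\ge n_1$ and $\eps\ge0$ satisfy
\begin{equation}\label{eq:sigma}
\sigma:=\exp\big(-C(\eps+2)^2\ln(\eps+2)\big)\ \ge\ n^{-1/2}.
\end{equation}
Then for every $\eps$-differentially private $U$ and every remapping $T$ of size at most $e^{\sigma n}$,
\[
\suc(U,T)\le e^{-\sigma n}
\qquad\text{and}\qquad
\E\,\|T(Z,H,HX)-X\|_1\ge n\Big(\frac1{1+e^\eps}-e^{-\sigma n}\Big).
\]
\end{theorem}

For large $n$, Condition~\eqref{eq:sigma} holds whenever $\eps\le c\sqrt{\log n/\log\log n}$, for a constant $c>0$. For comparison, consider the mechanism that reports for each $i$ whether record $i$ equals $i$, and flips each report with probability $1/(1+e^\eps)$. It is $\eps$-differentially private and has $\ell_1$ error $n/(1+e^\eps)$ on every $D_x$. For $\eps=\ln n$ it is exactly right with probability at least $1/e$.

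We first show that parity consumers are easy to serve individually. We then prove the theorem for $\ell_{bin}$ and extend it to $\ell_1$.

\subsection{Mechanisms That Serve Parity Consumers}

For $J\subseteq\{1,\dots,n\}$ let $\kappa(J)$ be the number of $v\in\ker H$ that vanish on $J$. If $\kappa(J)=1$, then $x_J$ and $Hx$ determine $x$. A union bound gives
\begin{equation}\label{eq:rank}
\Pr_H[\kappa(J)>1]\le 2^{n-|J|-m}\le 2^{Rn-|J|}.
\end{equation}

\begin{claim}\label{clm:tailored}
Let $R\le1/10$ and let $k\ge1$ be an integer. There is an algorithm $M(H,s,D)$, running in expected polynomial time on every input, such that $M(H,s,\cdot)$ is oblivious and $20R$-differentially private for every consumer. For all but an $e^{-Rn/7}$ fraction of the consumers, and every $x\in S_{H,s}$,
\[
\Pr[M(H,s,D_x)\ne x]\le n^{-k}+e^{-Rn/7}.
\]
\end{claim}

\begin{proof}
Let $x=f(D)\bmod 2$, $q=2R$ and $\beta=n^{-k}$. The algorithm repeats the following two steps until it halts.
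\begin{enumerate}
\item With probability $\beta$, output $\bot$ (read as a fixed default answer) and halt.
\item Form $J$ by including each index independently with probability $q$. If the affine space $\{r\in S_{H,s}:r_J=x_J\}$ is nonempty, output a uniform element of it and halt.
\end{enumerate}
The expected number of rounds is at most $n^k$, and each round is a Gaussian elimination.

One execution of Step 2 outputs $r\in S_{H,s}$ with probability $w(r|x)=\E_J[\mathbf 1[r_J=x_J]/\kappa(J)]$. Suppose that $x_i=r_i$, and let $J'=J\setminus\{i\}$. Then
\[
w(r|x^{(i)})=(1-q)\,\E\frac{\mathbf 1[r_{J'}=x_{J'}]}{\kappa(J')},\qquad
w(r|x)=w(r|x^{(i)})+q\,\E\frac{\mathbf 1[r_{J'}=x_{J'}]}{\kappa(J'\cup\{i\})}.
\]
We have $\kappa(J'\cup\{i\})\ge\kappa(J')/2$. So flipping one bit of $x$ changes each $w(r|x)$, and hence also $w(x)=\sum_rw(r|x)$, by a factor of at most $\lambda=1+2q/(1-q)$. The algorithm outputs $r$ and $\bot$ with probabilities
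\[
\frac{(1-\beta)w(r|x)}{\beta+(1-\beta)w(x)}\qquad\text{and}\qquad\frac{\beta}{\beta+(1-\beta)w(x)},
\]
and these change by a factor of at most $\lambda^2$. Changing a record flips at most two bits of $x$, and $4\ln\lambda\le 16R/(1-2R)\le20R$. This proves privacy.

If $x\in S_{H,s}$, the first round outputs $x$ unless it outputs $\bot$ or $\kappa(J)>1$. By~\eqref{eq:rank}, $\Pr_{H,J}[\kappa(J)>1]\le2^{Rn}(1-R)^n\le e^{-2Rn/7}$. Markov's inequality over $H$ completes the proof.
\end{proof}

\begin{observation}\label{obs:rr}
Let $R\le 1/10$. There is an oblivious $O(\sqrt R)$-differentially private $U$, and a remapping $T$ of unrestricted size, with $\suc(U,T)\ge1-e^{-\Omega(n)}$.
\end{observation}

\begin{proof}
Publish $f(D)\bmod2$ with each bit flipped with probability $1/2-\sqrt R$. This binary symmetric channel has capacity greater than $R$ bits. Maximum-likelihood decoding of a random coset code of rate below capacity has exponentially small error probability~\cite{Eli55}.
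\end{proof}

In the same way, an efficient decoder for some constant noise rate would give an efficient remapping for some constant $\eps$. So Theorem~\ref{thm:pure} cannot hold without some hardness of LPN. Combining the theorem with Claim~\ref{clm:tailored} and Markov's inequality gives the following.

\begin{corollary}
Assume $\LPN(R,\rho)$ with $R\le1/10$, and fix constants $\eps$ and $k$. Let $U$ be $\eps$-differentially private, let $T$ have size $2^{o(n)}$, and let $n$ be large. Then all but a $2^{-\Omega(n)}$ fraction of the consumers have $\ell_{bin}$ loss $1-2^{-\Omega(n)}$ under $U$ and $T$, and loss at most $2n^{-k}$ under their own efficient $20R$-differentially private mechanisms. This holds in the Bayesian model and in the risk-averse model.
\end{corollary}

\subsection{Small Circuits Succeed Only on Thin Sets}

\begin{definition}[Thin Set]
A set $A\subseteq\F^n$ is \emph{$\rho'$-thin on $[\eta_0,\eta^*]$} if for every $y\in\F^n$ and every $\eta\in[\eta_0,\eta^*]$,
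\[
\Pr_{\mathbf e\sim\Ber(\eta)^n}[y+\mathbf e\in A]\le e^{-\rho'\eta n}.
\]
\end{definition}

For $p\le1/2$ let $A^{+p}$ be the set of points within Hamming distance $pn$ of $A$. It is a union of at most $e^{h(p)n}$ translates of $A$. So if $A$ is thin as above, then for every distribution $\nu$ and every $\eta\in[\eta_0,\eta^*]$,
\begin{equation}\label{eq:blowup}
\big(\nu*\Ber(\eta)^n\big)(A^{+p})\le e^{(h(p)-\rho'\eta)n}.
\end{equation}

The next claim is our only use of the hardness assumption.

\begin{claim}\label{clm:thin}
Assume $\LPN(R,\rho)$ and fix $\rho'\in(0,\rho)$. The following holds for all sufficiently large $n$. Let $\eta_0\in[n^{-1/2},\eta^*]$ and $0<\sigma\le(\rho-\rho')\eta_0/3$, and let $\mathcal C$ be a circuit of size at most $e^{\sigma n}$. Then
\[
A=\big\{x:\ \Pr[\mathcal C(H,Hx)=x]\ge e^{-\sigma n}\big\}
\]
is $\rho'$-thin on $[\eta_0,\eta^*]$.
\end{claim}

\begin{proof}
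Fix $y$ and $\eta$. The circuit $(H,s)\mapsto y+\mathcal C(H,s+Hy)$ has size $O(n^2)e^{\sigma n}$. It recovers $\mathbf e$ from $(H,H\mathbf e)$ with probability at least $e^{-\sigma n}\Pr[y+\mathbf e\in A]$. The assumption gives $\Pr[y+\mathbf e\in A]\le O(n^2)e^{2\sigma n-\rho\eta n}$. Since $\eta n\ge\sqrt n$, this is at most $e^{-\rho'\eta n}$ for large $n$.
\end{proof}

\subsection{Finding Independent Noise in a Private Release}

Call a distribution $\mu$ on $\F^n$ an \emph{$\eps$-source} if $\mu(x)\le e^\eps\mu(x^{(i)})$ for all $x$ and $i$. If $U$ is $\eps$-differentially private, then the law $\mu_z$ of $X$ given $Z=z$ is an $\eps$-source, because $\mu_z(x)$ is proportional to $\Pr[U(D_x)=z]$. The bits of a source can depend on each other in complicated ways. We show that at some noise rate the source is nevertheless close to one that contains independent noise.

\begin{lemma}\label{lem:noise}
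For all $\gamma\in(0,1)$ and $\eta^*\in(0,1/4]$ there is a constant $C_0$ such that the following holds. For every $n$, every $\eps\ge2$ and every $\eps$-source $\mu$ on $\F^n$, there are a distribution $\nu$ and a rate $\eta\in[\exp(-C_0\eps^2\ln\eps),\eta^*]$ with
\[
\KL\big(\mu\,\big\|\,\nu*\Ber(\eta)^n\big)\le\gamma\eta n .
\]
\end{lemma}

\begin{proof}
We add noise to a sample of $\mu$, and then add a random correction that restores the law $\mu$. At a suitable scale, the correction will be almost independent of most of the noise.

\paragraph{Adding noise.}
Let $X\sim\mu$, and let $N_t\in\mathbb Z_{\ge0}^n$ consist of $n$ independent rate-one Poisson processes, independent of $X$. Integer vectors are reduced modulo $2$ when added to elements of $\F^n$. Let $\mu_t$ be the law of $Y_t=X+N_t$. It is a mixture of translates of $\mu$, so it is an $\eps$-source. Define
\[
\xi^i_t=\frac{\mu_t(Y_t^{(i)})}{\mu_t(Y_t)}\in[e^{-\eps},e^\eps],
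\qquad
\phi(t)=\frac1n\sum_i\E[\xi_t^i\ln\xi_t^i].
\]
Since $\E\,\xi_t^i=1$, we have $0\le\phi\le\eps$. Let $0<a<b$. Then
\[
\E[\xi^i_a\mid Y_b=y]=\frac{1}{\mu_b(y)}\sum_w\mu_a(w^{(i)})\Pr[w+N_{b-a}=y]=\frac{\mu_b(y^{(i)})}{\mu_b(y)},
\]
that is, $\E[\xi_a^i\mid Y_b]=\xi_b^i$. With $d(u,v)=u\ln(u/v)-u+v\ge0$, it follows that
\begin{equation}\label{eq:drop}
\phi(a)-\phi(b)=\frac1n\sum_i\E\,d(\xi^i_a,\xi^i_b).
\end{equation}
In particular $\phi$ is non-increasing. From $\frac{d}{dt}\mu_t(y)=\sum_i(\mu_t(y^{(i)})-\mu_t(y))$ we get $\frac d{dt}\Ent(\mu_t)=n\phi(t)$, and hence
\begin{equation}\label{eq:entropy}
\Ent(\mu_b)-\Ent(\mu)\le n\big(a\eps+b\phi(a)\big).
\end{equation}

We will need to exchange the arguments of $d$, using
\begin{equation}\label{eq:reverse}
d(v,u)\le\big(1+|\ln(u/v)|\big)\,d(u,v).
\end{equation}
By homogeneity it suffices to check this for $v=1$. If $u=e^\omega$ with $\omega\ge0$, then $d(1,u)=\int_0^\omega(e^t-1)\,dt\le\int_0^\omega te^t\,dt=d(u,1)$. If $u=e^{-\omega}$ with $\omega\ge0$, then~\eqref{eq:reverse} rearranges to $2+2\omega+\omega^2\le2e^\omega$.

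\paragraph{Restoring the law.}
Let $F=N_b-N_a$. It is independent of $Y_a$, and $Y_b=Y_a+F$. Modulo $2$ its law is $\Ber(\eta)^n$, where $\eta=(1-e^{-2(b-a)})/2$. Let $\pi$ be the law of $N_b$. We define two laws $P$ and $Q$ for a triple $(Y_a,F,N')$. In both, $(Y_a,F)$ is distributed as above. The correction $N'$ has conditional law
\[
P(k\mid Y_a,F)=\pi(k)\,\frac{\mu(Y_b+k)}{\mu_b(Y_b)},\qquad
Q(k\mid Y_a,F)=\pi(k)\prod_i(\xi_a^i)^{k_i}e^{-b(\xi_a^i-1)}.
\]
Let $X'=Y_a+F+N'$. Under $P$, the vector $N'$ is drawn from the law of $N_b$ given $Y_b$, so $X'\sim\mu$. Under $Q$, its coordinates are conditionally independent Poisson variables with means $b\xi_a^i$, which depend on $Y_a$ only. So under $Q$ the noise $F$ is independent of $Y_a+N'$, and $X'\sim\nu*\Ber(\eta)^n$, where $\nu$ is the law of $Y_a+N'$. By data processing it suffices to bound $\KL(P\|Q)$.

For $k_i\ge 1$, the number $k_i\pi(k)$ is $b$ times the value of $\pi$ at $k$ with its $i$th entry lowered by one. Hence $\E_P[N'_i\mid Y_a,F]=b\,\xi_b^i$. Using also $\E\,\xi_a^i=\E\,\xi_b^i=1$, we obtain
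\begin{align*}
\KL(P\|Q)&=\E_P\ln\frac{\mu(X')}{\mu_b(Y_b)}-b\sum_i\E[\xi_b^i\ln\xi_a^i]\\
&=\Ent(\mu_b)-\Ent(\mu)-bn\phi(b)+b\sum_i\E\,d(\xi_b^i,\xi_a^i)\\
&\le n\Big(a\eps+b(2+2\eps)\big(\phi(a)-\phi(b)\big)\Big).
\end{align*}
The last line uses~\eqref{eq:drop}, \eqref{eq:entropy}, \eqref{eq:reverse} and $|\ln(\xi_a^i/\xi_b^i)|\le2\eps$.

\paragraph{Choosing the scale.}
Let $L=\lceil24\eps^2/\gamma\rceil$ and $t_j=\eta^*(\gamma/(8\eps))^j$ for $0\le j\le L$. Since $0\le\phi\le\eps$, some $j<L$ has $\phi(t_{j+1})-\phi(t_j)\le\gamma/(24\eps)$. Take $a=t_{j+1}$ and $b=t_j$. As $2+2\eps\le3\eps$, we get $\KL(P\|Q)\le\gamma bn/4$. Finally $b/4\le\eta\le b$. So $\KL(P\|Q)\le\gamma\eta n$, and $\eta$ lies in $[t_L/4,\eta^*]$, which is within the stated range for a suitable $C_0$.
\end{proof}

\subsection{The Basic Impossibility Result: Exact Answers}

Condition on $Z=z$ and hardwire $z$ into $T$. Then $X\sim\mu_z$, and $H$ is still uniform and independent of $X$. So the first bound of Theorem~\ref{thm:pure} follows from the next claim.

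\begin{claim}\label{clm:search}
Assume $\LPN(R,\rho)$. For suitable $C$ and $n_1$, whenever $n\ge n_1$ and~\eqref{eq:sigma} holds, every $\eps$-source $\mu$ and every circuit $\mathcal C$ of size at most $e^{\sigma n}$ satisfy
\[
\Pr_{X\sim\mu,\,H}[\mathcal C(H,HX)=X]\le e^{-\sigma n}.
\]
\end{claim}

\begin{proof}
Take $C_0$ from Lemma~\ref{lem:noise} with $\gamma=\rho/8$, and let $\eta_0=\exp(-C_0(\eps+2)^2\ln(\eps+2))$. Choose $C$ so that $\sigma\le(\rho\eta_0/32)^2$ for all $\eps\ge0$. Then $\eta_0\ge n^{-1/2}$, $2\sigma\le\rho\eta_0/6$ and $h(4\sigma)\le\rho\eta_0/8$. By Claim~\ref{clm:thin}, applied with $2\sigma$, the set $A$ of points $x$ that $\mathcal C$ recovers with probability at least $e^{-2\sigma n}$ is $(\rho/2)$-thin on $[\eta_0,\eta^*]$. It suffices to show that $\mu(A)\le e^{-2\sigma n}$, since the success probability is then at most $2e^{-2\sigma n}\le e^{-\sigma n}$.

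Suppose that $\mu(A)>e^{-2\sigma n}$. Let $\mu'(x)$ be proportional to $\mu(x)e^{-\mathrm{dist}(x,A)}$, where $\mathrm{dist}$ is Hamming distance. Then $\mu'$ is an $(\eps+2)$-source. The complement of $B=A^{+4\sigma}$ has $\mu'$-measure at most $e^{-4\sigma n}/\mu(A)\le1/2$. Apply Lemma~\ref{lem:noise} to $\mu'$ to obtain $\nu$ and $\eta\in[\eta_0,\eta^*]$. By~\eqref{eq:blowup}, $(\nu*\Ber(\eta)^n)(B)\le e^{-3\rho\eta n/8}$. Now~\eqref{eq:dpi} gives
\[
\frac12\cdot\frac{3\rho\eta n}{8}\le\frac{\rho\eta n}8+\ln2 .
\]
This is false for large $n$, because $\eta n\ge\sqrt n$.
\end{proof}

\subsection{Generalizing the Impossibility Result to the $\ell_1$ Loss}

\begin{theorem}[Goldreich--Levin~\cite{GL89}]\label{thm:gl}
There is a randomized oracle algorithm that, given $n$ and $\Delta>0$, runs in time $\poly(n/\Delta)$ and has the following property. If its oracle $G:\F^n\to\F$ and a vector $x$ satisfy $\Pr_v[G(v)=\langle v,x\rangle]\ge1/2+\Delta$, then it outputs $x$ with probability at least $1/\poly(n/\Delta)$.
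\end{theorem}

\begin{claim}\label{clm:bit}
After increasing $C$ and $n_1$, under the hypotheses of Claim~\ref{clm:search}, for every $i$,
\[
\Pr_{X\sim\mu,\,H}[\mathcal C(H,HX)=X_i]\le\frac{e^\eps}{1+e^\eps}+e^{-\sigma n}.
\]
\end{claim}

\begin{proof}
Suppose not, and let $\Delta=e^{-\sigma n}$. Let $s'\in\F^m$ be uniform and independent of everything else, and put
\[
\mathrm{adv}(x)=\Pr[\mathcal C(H,Hx)=x_i]-\Pr[\mathcal C(H,s')=x_i].
\]
Each value of $X_i$ has probability at most $e^\eps/(1+e^\eps)$, and $\mathcal C(H,s')$ is independent of $X$. Thus $\E\,\mathrm{adv}(X)\ge\Delta$, and $\mathrm{adv}(X)\ge\Delta/2$ with probability at least $\Delta/2$.

Given $(H,s)$ with $s=Hx$, choose a uniform bit $g$, a uniform $u\in\F^m$, and coins for $\mathcal C$. Define $G(v)=0$ if $\mathcal C(H+uv^{T},s)=g$, and $G(v)=1$ otherwise. For each $v$, the matrix $H'=H+uv^T$ is uniform and independent of $u$, and $s=H'x+\langle v,x\rangle u$. So $\mathcal C$ receives the true syndrome of $x$ if $\langle v,x\rangle=0$, and an independent uniform vector otherwise. For $x\ne0$, conditioned on $g=x_i$, it follows that $G(v)=\langle v,x\rangle$ with probability $1/2+\mathrm{adv}(x)/2$, where $v$ is uniform. If $\mathrm{adv}(x)\ge\Delta/2$, then with probability at least $\Delta/8$ the function $G$ is correct on at least a $1/2+\Delta/8$ fraction of all $v$.

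Consider the circuit that outputs $0$ with probability $1/2$, and otherwise runs the algorithm of Theorem~\ref{thm:gl} on $G$ with parameter $\Delta/8$. It has size $\poly(n/\Delta)$, and it recovers $X$ with probability at least $1/\poly(n/\Delta)$. Since $n\le e^{\sigma n}=1/\Delta$, these polynomials are smaller than $e^{C'\sigma n}$ for an absolute constant $C'$. Increase $C$ so that, for every $\eps$, the number $C'\sigma$ is at most the value of $\sigma$ in Claim~\ref{clm:search}. The circuit then contradicts that claim.
\end{proof}

Apply Claim~\ref{clm:bit} to $\mu_z$ and the parity of the $i$th entry of $T(z,\cdot,\cdot)$. Averaging over $z$ and summing over $i$ gives the second bound of Theorem~\ref{thm:pure}. The first bound remains true when $C$ is increased, so the theorem is proved.

\section{A Characterization for Parity Consumers under Approximate Differential Privacy}

When $\delta>0$, a mechanism may reveal some records exactly, and Gaussian elimination can use them. We show that, for parity consumers, this accounts for all that efficient remapping can achieve.

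\begin{theorem}\label{thm:approx}
\leavevmode
\begin{enumerate}
\item For every $\delta\in[0,1]$ there are a $(0,\delta)$-differentially private $U$ and a polynomial-size $T$ with $\suc(U,T)\ge\min\{1,\delta/R\}-o(1)$.
\item Assume $\LPN(R,\rho)$. For all constants $\eps\ge0$ and $\gamma>0$ there is $\sigma>0$ such that the following holds for large $n$ and all $\delta\in[0,1]$. Every $(\eps,\delta)$-differentially private $U$ and every $T$ of size at most $e^{\sigma n}$ satisfy $\suc(U,T)\le\delta/\rho+\gamma$.
\end{enumerate}
Hence, if Prange's exponent is optimal, then for every constant $\eps$ the best success probability with polynomial-size remapping is $\min\{1,\delta/R\}\pm o(1)$.
\end{theorem}

\paragraph{Outline of this Section.}
The posterior $\mu_z$ need no longer be an $\eps$-source. For $K\ge1$, we measure how far a distribution $\mu$ is from being a $(\ln K)$-source by
\[
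\delta_K(\mu)=\frac1n\sum_{i}\sum_x\big(\mu(x)-K\mu(x^{(i)})\big)_+ .
\]
The main step is the following unconditional inequality.

\begin{lemma}\label{lem:iso}
Let $0<\tau<\rho'<1$, $K\ge1$, $\gamma\in(0,1)$ and $\eta^*\in(0,1/4]$. There are $\eta_0\in(0,\eta^*]$ and $n_0$ such that, for $n\ge n_0$, every set $A\subseteq\F^n$ that is $\rho'$-thin on $[\eta_0,\eta^*]$ and every distribution $\mu$ satisfy
\[
\mu(A)\le\delta_K(\mu)/\tau+\gamma .
\]
\end{lemma}

The factor $1/\tau$ cannot be taken below $1/\rho'$, as the uniform distribution on a subcube with $\lceil\rho'n\rceil$ fixed coordinates shows. To prove the lemma we add noise to $\mu$, and divide the coordinates into \emph{frozen} ones, which are nearly determined by the others, and \emph{free} ones. The number of frozen coordinates is controlled by $\delta_K(\mu)$. At a suitable scale the free coordinates are nearly independent. Independent noise avoids $\tau n$ frozen coordinates with probability about $e^{-\tau\eta n}$, which is more than a thin set allows. We then derive the theorem and extend it to computational privacy.

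\subsection{The Measure of a Thin Set}

\begin{proof}[Proof of Lemma~\ref{lem:iso}]
We first fix the constants. Let
\[
\theta=\frac{\gamma\tau}{4(K+1)},\qquad \zeta=\frac{\gamma(\rho'-\tau)\theta^4}{128},\qquad b_j=(j!)^{-2},\qquad \eta_j=\frac{\theta b_j}2\quad(j\ge2).
\]
Since $\ln(1/b_j)\le2j\ln j$, we have $h(2b_{j+1})/\eta_j=O(\ln j/(\theta j))$. So there is $j_0\ge2$ such that, for all $j\ge j_0$, we have $\eta_j\le\eta^*$ and
\begin{equation}\label{eq:margin}
\frac{\tau\eta_j}{1-\eta_j}+h(2b_{j+1})-\rho'\eta_j\le-\frac{(\rho'-\tau)\eta_j}2 .
\end{equation}
The series $\sum_j1/\ln(e/b_j)$ diverges, because $\sum_j1/(j\ln j)$ does. Choose $j_1$ with $\sum_{j=j_0}^{j_1}\zeta/\ln(e/b_j)>1$, and let $\eta_0=\eta_{j_1}$. None of these constants depends on $n$, $A$ or $\mu$.

\paragraph{Choosing the scale.}
Let $X\sim\mu$. Obtain $Y^{j_1+1}$ from $X$ by adding independent $\Ber(b_{j_1+1})^n$ noise. For $j=j_1,\dots,j_0$, obtain $Y^j$ from $Y^{j+1}$ by adding independent $\Ber(\beta_j)^n$ noise, where
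\[
\beta_j=\frac{b_j-b_{j+1}}{1-2b_{j+1}}\in[b_j/2,\,b_j].
\]
Then $Y^j+X\sim\Ber(b_j)^n$. A subscript $-i$ denotes all coordinates other than $i$. Let
\[
u_j=\frac1n\sum_i\E\big[\Pr[X_i=1\mid Y^j_{-i}]^2\big]\in[0,1].
\]
The increments $u_{j+1}-u_j$ sum to at most $1$. So some $j\in[j_0,j_1]$ satisfies $(u_{j+1}-u_j)\ln(e/b_j)\le\zeta$. Fix this $j$, and write $W=Y^{j+1}$, $Y=Y^j$, $a=b_{j+1}$, $b=b_j$, $\beta=\beta_j$ and $\eta=\eta_j$. Let
\[
p_i=\Pr[W_i=1\mid W_{-i}],\qquad\bar p_i=\Pr[W_i=1\mid Y_{-i}].
\]
These are the images under $p\mapsto a+(1-2a)p$ of the corresponding conditional probabilities for $X_i$. Since $Y_{-i}$ is a noisy copy of $W_{-i}$, we have $\bar p_i=\E[p_i\mid Y_{-i}]$, and
\begin{equation}\label{eq:stable}
\frac1n\sum_i\E(p_i-\bar p_i)^2=(1-2a)^2(u_{j+1}-u_j)\le\frac\zeta{\ln(e/b)} .
\end{equation}
Call $i$ \emph{free} if $\bar p_i\in[\theta,1-\theta]$, and \emph{frozen} otherwise. This depends on $Y_{-i}$ only.

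\paragraph{Few coordinates are frozen.}
Fix $i$, and let $\hat W_i$ be the more likely value of $W_i$ given $Y_{-i}$. Then $\Pr[i\text{ frozen},\,W_i\ne\hat W_i]\le\theta$. Let $g(x)=\Pr[i\text{ frozen},\,W_i=\hat W_i\mid X=x]$. Flipping $x_i$ flips $W_i$ and does not affect $Y_{-i}$, so $g(x^{(i)})=\Pr[i\text{ frozen},\,W_i\ne\hat W_i\mid X=x]$. Therefore
\begin{align*}
\Pr[i\text{ frozen}]&=\sum_xg(x)\big(\mu(x)-K\mu(x^{(i)})\big)+(K+1)\,\E\, g(X^{(i)})\\
&\le\sum_x\big(\mu(x)-K\mu(x^{(i)})\big)_++(K+1)\theta .
\end{align*}
By Markov's inequality,
\begin{equation}\label{eq:frozen}
\Pr[\text{more than $\tau n$ coordinates are frozen}]\le\delta_K(\mu)/\tau+\gamma/4 .
\end{equation}

\paragraph{The free coordinates are nearly independent.}
Let $P$ be the law of $(Y,W)$. Define a second law $Q$ as follows. Draw $Y$ and the frozen coordinates of $W$ as under $P$. Then draw each free coordinate $W_i$ independently, from its conditional law under $P$ given $Y$. For each value of $Y$, apply the chain rule with the frozen coordinates first. Enlarging the set of preceding coordinates can only increase mutual information, so
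\begin{equation}\label{eq:chain}
\KL(P\|Q)\le\sum_i\sum_y\Pr[Y=y]\cdot\mathbf 1[i\text{ is free at }y]\cdot I(W_i;W_{-i}\mid Y=y).
\end{equation}

Let $\psi(p)$ be the conditional entropy of a $\Ber(p)$ bit given a copy of it that is flipped with probability $\beta$. With $\tilde p=\beta+(1-2\beta)p$, we have
\[
\psi(p)=h(p)+h(\beta)-h(\tilde p)\in[0,h(\beta)],\qquad
-\psi''(p)=\frac{\beta(1-\beta)}{p(1-p)\,\tilde p(1-\tilde p)}\le\frac\beta{p^2(1-p)^2}.
\]
For a fixed value of $Y_{-i}$, the average over $Y_i$ of the mutual information in~\eqref{eq:chain} equals $\psi(\bar p_i)-\E[\psi(p_i)\mid Y_{-i}]$. We claim that for $\bar p\in[\theta,1-\theta]$ and $p\in[0,1]$,
\begin{equation}\label{eq:bregman}
\psi(\bar p)+\psi'(\bar p)(p-\bar p)-\psi(p)\le8\theta^{-3}h(\beta)(p-\bar p)^2 .
\end{equation}
If $|p-\bar p|\le\theta/2$, this follows from Taylor's theorem, since $-\psi''\le16\beta/\theta^2$ on $[\theta/2,1-\theta/2]$ and $\beta\le h(\beta)$. If $|p-\bar p|>\theta/2$, the right side is at least $2h(\beta)/\theta$. The left side is at most that, since concavity gives $|\psi'(\bar p)|\le h(\beta)/\theta$.

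Substitute $p_i$ and $\bar p_i$ in~\eqref{eq:bregman} and take the expectation given $Y_{-i}$. The linear term vanishes. By~\eqref{eq:stable}, \eqref{eq:chain} and $h(\beta)\le b\ln(e/b)$,
\begin{equation}\label{eq:kl}
\KL(P\|Q)\le8\theta^{-3}\zeta bn=\frac{\gamma(\rho'-\tau)\eta n}{8}.
\end{equation}

\paragraph{Using thinness.}
If $i$ is free, Bayes' rule shows that each value of $W_i$ has probability at least $\beta\theta\ge\eta$ given $Y$. Such a bit is distributed as the sum of a $\Ber(\eta)$ bit and an independent bit. So under $Q$, given $Y$, the vector $W$ is distributed as $V+\mathbf e$. Here $V$ is independent of $\mathbf e$, and $\mathbf e$ has the law $\Ber(\eta)^n$ conditioned on vanishing at the frozen coordinates.

Let $\mathcal E$ be the event that $W\in A^{+2a}$ and at most $\tau n$ coordinates are frozen. Removing the conditioning on $\mathbf e$, and applying~\eqref{eq:blowup} and~\eqref{eq:margin}, we get
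\[
Q(\mathcal E)\le(1-\eta)^{-\tau n}\,e^{(h(2a)-\rho'\eta)n}\le e^{-(\rho'-\tau)\eta n/2}.
\]
By~\eqref{eq:dpi} and~\eqref{eq:kl}, $P(\mathcal E)\le\gamma/4+O(1/n)$.

If $X\in A$, then $\mathcal E$ occurs, or more than $\tau n$ coordinates are frozen, or $W$ differs from $X$ in more than $2an$ positions. The last event has probability $O(1/n)$ by Chebyshev's inequality. Together with~\eqref{eq:frozen}, this gives $\mu(A)\le\delta_K(\mu)/\tau+\gamma/2+O(1/n)$. The implied constants do not depend on $A$ or $\mu$, because $j\le j_1$.
\end{proof}

\subsection{The Optimal Success Probability}

\begin{proof}[Proof of Theorem~\ref{thm:approx}]
For Part 1, let $q=R+n^{-1/3}$. With probability $\min\{1,\delta/q\}$, the mechanism forms $J$ by including each index independently with probability $q$, and publishes $J$ and the records indexed by it. Otherwise it publishes nothing. Each record is published with probability at most $\delta$, so the mechanism is $(0,\delta)$-differentially private. When $J$ is drawn, $|J|\ge Rn+n^{2/3}/2$ with probability $1-o(1)$. By~\eqref{eq:rank}, Gaussian elimination then recovers $X$ with probability $1-o(1)$.

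For Part 2 we may assume that $\gamma<1$ is rational and, by fixing its best coins, that $T$ is deterministic. Choose rationals $0<\tau<\rho'<\rho$ with $1/\tau\le1/\rho+\gamma/4$, and let $K=\lceil e^\eps\rceil$. Take $\eta_0$ from Lemma~\ref{lem:iso} with error $\gamma/4$, and let $\sigma=(\rho-\rho')\eta_0/3$. By Claim~\ref{clm:thin}, for every $z$ the set
\[
A_z=\big\{x:\ \Pr_H[T(z,H,Hx)=x]\ge e^{-\sigma n}\big\}
\]
is $\rho'$-thin on $[\eta_0,\eta^*]$. Hence
\[
\suc(U,T)\le e^{-\sigma n}+\Pr[X\in A_Z]\le e^{-\sigma n}+\E\,\delta_K(\mu_Z)/\tau+\gamma/4 .
\]
By Bayes' rule and differential privacy,
\[
\E\,\delta_K(\mu_Z)=\frac1{n2^n}\sum_{i,x}\sum_z\big(\Pr[U(D_x)=z]-K\Pr[U(D_{x^{(i)}})=z]\big)_+\le\delta .
\]
So $\suc(U,T)\le\delta/\rho+\gamma/2+e^{-\sigma n}$, which is at most $\delta/\rho+\gamma$ for large $n$.
\end{proof}

\subsection{Generalizing the Upper Bound to Computational Privacy}

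A curator might try to publish a program that hides the database cryptographically and answers each consumer on request. Following~\cite{MPRV09}, call $U$ \emph{$(\eps,\delta)$-private against size $S$} if
\[
\Pr[\mathcal A(U(D))=1]\le e^\eps\Pr[\mathcal A(U(D'))=1]+\delta
\]
for all neighbors $D,D'$ and all randomized circuits $\mathcal A$ of size at most $S$.

\begin{theorem}
Part 2 of Theorem~\ref{thm:approx} holds for every $U$ that is $(\eps,\delta)$-private against size $2^{n^3}$.
\end{theorem}

\begin{proof}
We keep the notation of the previous proof. The quantity $\delta_K(\mu)$ is the maximum of $\frac1n\sum_{x,i}g(x,i)(\mu(x)-K\mu(x^{(i)}))$ over all functions $g$ with values in $[0,1]$. Lemma~\ref{lem:iso} holds for all $\mu$. So by the minimax theorem, for each $z$ there is one such function $g_z$ that works for all $\mu$. Taking point masses for $\mu$ gives
\begin{equation}\label{eq:dual}
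\mathbf 1[x\in A_z]\le\frac\gamma4+\frac1{\tau n}\sum_i\big(g_z(x,i)-Kg_z(x^{(i)},i)\big)\qquad\text{for all }x .
\end{equation}
Given $z$, a circuit of size $2^{O(n^2)}$ can compute $A_z$ by enumerating all $x$ and $H$. It can then find a solution $g_z$ of the linear program~\eqref{eq:dual}, which has size $2^{O(n)}$. For fixed $x$ and $i$, the test that accepts $z$ with probability $g_z(x,i)$, rounded to $n$ bits, therefore has size at most $2^{n^3}$ for large $n$. Privacy gives
\[
\E\,g_{U(D_x)}(x,i)-K\,\E\,g_{U(D_{x^{(i)}})}(x,i)\le\delta+O(2^{-n}).
\]
Take the expectation of~\eqref{eq:dual} at $(X,Z)$, and in the second term of the sum change the variable $x$ to $x^{(i)}$. This yields $\Pr[X\in A_Z]\le\gamma/4+\delta/\tau+O(2^{-n})$, and the proof ends as before.
\end{proof}

\end{document}
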